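# An Exponential Error Floor for Group Selection in Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. (2019) showed that an interactive greedy algorithm recovers $\bar k$ relevant groups of size $q$, out of $m$, when each has squared norm of order $(q+\log m)/n$. For logistic regression they assume $n\gg\bar k^2(q+\log m)$, far more than for the linear model. We determine how far any method can improve this result when $q\gtrsim\log m$. We construct bounded, nearly orthogonal designs on which priors with different supports give exactly the same law of the responses. We also give a matching selector for every bounded restricted isometry design, down to sample sizes proportional to $k_*=\bar kq$. If the relevant groups have norm at least $\beta$, above the noise level, the minimax number of misclassified groups is $\beta^{-2}e^{-\Theta(n/k_*)}$, capped at order $\bar k$. Thus a fixed fraction of the support is unidentifiable when $n\asymp k_*$, although the linear model allows exact recovery there. The threshold for exact recovery falls from $n\beta^2\asymp q\log\bar k$ to $n\beta^2\asymp\sqrt{q\log m}$ as $n$ grows from $k_*$ to $k_*\log k_*$.

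**Key Words:** beta-min condition, group sparsity, incidental parameters, minimax lower bound, support recovery

## 1. Introduction

Let $X$ be a deterministic design with rows $x_1^T,\dots,x_n^T$. Let $y_1,\dots,y_n\in\{0,1\}$ be independent, with
$$\Pr(y_i=1)=\sigma(x_i^Tw^*),\qquad \sigma(t)=1/(1+e^{-t}).$$
The coefficients form $m$ known groups of size $q$, and $S(w)=\{g:w_g\ne0\}$ is the set of relevant groups. We assume $|S(w^*)|\le\bar k$ and write $k_*=\bar kq$. The goal is to estimate $S(w^*)$ when every relevant group has norm at least $\beta$.

Qian et al. (2019) address this problem with an interactive greedy algorithm (IGA). Their Theorems 4.4 and 4.6 give exact recovery at the same signal level, $n\beta^2\gtrsim q+\log m$, in the linear and logistic models. The required sample sizes differ. The linear result needs $n\gtrsim\bar k(q+\log m)$, while the logistic result needs $\bar k^2(q+\log m)=o(n)$.

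One might attribute this gap entirely to the proof, or to the bias of maximum likelihood. We show that part of it belongs to the model. With binary responses, strong groups can conceal other groups completely, even when their covariates are nearly orthogonal. The total squared norm that can be concealed is exponentially small in $n/k_*$, and up to the constant in the exponent no design conceals more.

## 2. Related Work and Contribution

### 2.1. Related Work

The benefits of group structure were established for the group Lasso by Huang and Zhang (2010) and Lounici et al. (2011). IGA carries them over to the forward-backward methods of Zhang (2011) and Liu et al. (2014). The closest result on the limits of group selection is that of Butucea et al. (2023). In the Gaussian sequence model, they find that the squared signal needed for exact recovery has order $\sqrt{q\log m}+\log m$. That model has no interaction between groups.

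Nonlinear models with $d$ parameters have a separate literature on bias. Classical likelihood theory requires $d^2\ll n$ (Portnoy, 1988), and the jackknife reaches $d^{3/2}\ll n$ (Lin et al., 2024). The iterated bootstrap handles smooth functionals when $d\le n^\alpha$ with $\alpha<1$ (Koltchinskii, 2022). Sur and Candès (2019) treat $d\asymp n$ for Gaussian covariates. These results do not cover arbitrary deterministic designs with $d\asymp n$, which is our main regime.

Our lower bound embeds an incidental parameter problem (Neyman and Scott, 1948) in a restricted isometry design. Failure of identification in binary panels is well known (Chamberlain, 2010; Dhaene and Weidner, 2023), as are identified sets that shrink exponentially with panel length (Chernozhukov et al., 2013). Priors with matching moments are a standard tool (Lepski et al., 1999). Our upper bound cancels bias with complex auxiliary noise, an idea that goes back to Stefanski (1989). It also uses a variant of the graph-sum bound of Mingo and Speicher (2012).

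**Table 1.** Exact group recovery for $q\gtrsim\log m$. Entries with $\asymp$ are minimax thresholds.

| Model | Sample size | $n\beta^2$ | Reference |
|---|---|---|---|
| Linear | $n\gtrsim k_*$ | $Cq$ suffices | Qian et al. (2019) |
| Logistic | $n\gg\bar kk_*$ | $Cq$ suffices | Qian et al. (2019) |
| Linear | $n\ge Ck_*$ | $\asymp\sqrt{q\log m}$ | Theorem 4.6 |
| Logistic | $Ck_*\le n\le ck_*\log\bar k$ | $\asymp q\log\bar k$ | Theorem 4.5 |
| Logistic | $n\ge Ck_*\log\bar k$ | $Cq$ suffices | Theorem 4.5 |
| Logistic | $n\ge Ck_*\log k_*$ | $\asymp\sqrt{q\log m}$ | Theorem 4.5 |

### 2.2. Our Contribution

Three questions arise. (1) Can the logistic guarantee hold at the sample size of the linear one? (2) If not, how many groups must be lost? (3) Which signal strength is necessary and sufficient for exact recovery?

- The first answer is no, for every method. At any fixed ratio $n/k_*$, a positive fraction of the support can be unidentifiable. This remains true if an expert supplies a list that contains all relevant groups and is at least two-thirds correct.
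- Our main result is that the minimax number of errors is $\beta^{-2}e^{-\Theta(n/k_*)}$. The upper bound requires no logarithmic oversampling, so it applies when $n/k_*$ is a constant and the dimensions tend to infinity.
- The threshold for exact recovery follows over the whole range of $n$. In particular, the condition $n\gg\bar kk_*$ can be weakened to $n\gtrsim k_*\log\bar k$, and no further.

Section 3 presents the design and the selector, and Section 4 states the results. All proofs are in the Supplement.

## 3. Our Proposal

### 3.1. A Heuristic Example

Take $r$ observations. The first has linear predictor $a+b$, and the others have linear predictor $2a$. In a linear model, a contrast removes $a$ and estimates $b$ without bias. Averaging over many such blocks then determines $b$, even if each block has its own $a$.

In the logistic model, an outcome has probability proportional to $e^{by_1}(e^a)^t$, where $t=y_1+2(y_2+\dots+y_r)$. The parity of $t$ is $y_1$. Changing $b$ therefore only rescales the odd members of a list of $2r$ moments. If $|b|\le e^{-Cr}$, a change in the distribution of $a$ undoes this exactly (Lemma D.1), and no number of blocks reveals $b$.

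### 3.2. The Hard Design

Fix $2\le k\le\bar k$, and let $j\in\{1,4,16,\dots\}$ satisfy $j\le k/2$. Choose disjoint sets of groups $S_0,J_1,J_2$ with $|S_0|=\lceil k/2\rceil$ and $|J_1|=|J_2|=j$. Put $d=|S_0|q$ and $r=\lfloor n/d\rfloor$. Divide the first $rd$ rows into $d$ blocks of size $r$, and call the first row of each block *special*.

**Groups in $S_0$.** Let $v_l\in\mathbb R^n$ equal 1 on the special row of block $l$, 2 on its other rows, and 0 elsewhere. Let $\Psi$ be the $d\times d$ Hartley matrix, with entries $\cos(2\pi ll'/d)+\sin(2\pi ll'/d)$, so that $\Psi^T\Psi=dI$. Set
$$X_{S_0}=\alpha[v_1,\dots,v_d]\Psi,\qquad \alpha^2=\frac{n}{d(4r-3)}.$$

**Groups in $J_1\cup J_2$.** Let $H$ be the tensor power of $\mathbf 1\mathbf 1^T-2I_4$ of order $j$. It is a Hadamard matrix whose row sums all equal $\sqrt j$. Choose $2j$ disjoint classes of $\lfloor d/(2j)\rfloor$ special rows, and assign $j$ classes to each $J_\ell$.

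For the $i$th group $g$ of $J_\ell$, let $u_g$ be the unit vector proportional to $H_{i'i}$ on the $i'$th class of $J_\ell$, and zero outside these classes. The $u_g$ are orthonormal, and
$$\|u_g\|_\infty\le\frac2{\sqrt d},\qquad \Big\|\sum_{g\in J_\ell}u_g\Big\|_\infty\le2\sqrt{j/d}.\tag{1}$$
Let the $R_g$ be $n\times q$ matrices of independent random signs, and set
$$X_g=R_g(I-\mathbf 1\mathbf 1^T/q)+\sqrt{n/q}\;u_g\mathbf 1^T.$$

**All other groups.** Set $X_g=R_g$.

### 3.3. A Debiased Estimator

Suppose the vector of log-odds lies in $\Theta=\mathcal V\cap[-B,B]^n$. Here $\mathcal V$ is a known subspace whose orthogonal projector $P$ satisfies $\max_iP_{ii}\le h$. Put $\nu=\sigma'(B)$, $\delta=\nu/16$ and $L=\lfloor c_0/h\rfloor$, where $c_0$ is specified in Supplement D. Products of vectors, written $\circ$, and functions of vectors are taken coordinatewise.

Add independent uniform $[-\frac12,\frac12]$ noise to the responses, obtaining $z\in\mathcal Z=[-\frac12,\frac32]^n$. Introduce independent weights $\omega_i=2e^{\mathrm i\phi_i}$, where $\phi_i$ has density $(1+\cos\phi)/(2\pi)$ on $[-\pi,\pi]$. Then
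$$\mathrm E\,\omega_i=1,\qquad \mathrm E\,\omega_i^l=0\quad(l\ge2).\tag{2}$$
Property (2) cancels the bias terms in the formal solution of the weighted score equation $P[\omega\circ(z-\sigma(F))]=0$. That equation is not monotone, so we work with truncated series.

For a trial pair $(\theta,z)\in\Theta\times\mathcal Z$, put $\xi=\omega-\mathbf 1$ and $\zeta=\omega\circ(z-\sigma(\theta))$. Define a formal power series $U(s)=\sum_{k\ge1}s^kU_k$, with coefficients in the complexification $\mathcal V_{\mathbb C}$, by
$$P\big[s\zeta-(\mathbf 1+s\xi)\circ\Sigma(s)\big]=0,\qquad \Sigma(s)=\sigma(\theta+U(s))-\sigma(\theta)=\sum_{k\ge1}s^k\Sigma_k.\tag{3}$$
Write $\sigma_l=\sigma^{(l)}(\theta)/l!$, and let $\Lambda$ be the pseudoinverse of $P\,\mathrm{diag}(\sigma_1)P$. Then (3) is equivalent to the recursion
$$U=\Lambda\Big[s\zeta-s\,\xi\circ\sum_{l\ge1}\sigma_l\circ U^{\circ l}-\sum_{l\ge2}\sigma_l\circ U^{\circ l}\Big].\tag{4}$$
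Each $U_k$ is a polynomial of degree at most $k$ in $\omega$. Set
$$F=\theta+\sum_{k\le L}U_k,\qquad \Phi=\sigma(\theta)+\sum_{k\le L}\Sigma_k-\xi\circ\Sigma_L/\omega.$$
Summing the coefficients of $s,\dots,s^L$ in (3) gives the exact identity
$$P[\omega\circ(z-\Phi)]=0.\tag{5}$$

Let $F_i^\circ$ be the point nearest to $F_i$ in the closed complex disc of radius $\delta$ about $\theta_i$. With $\|u\|_\omega^2=\mathrm E_\omega\|u\|^2$, define
$$\mathcal T(\theta,z)=\operatorname{Re}\mathrm E_\omega F,\qquad D(\theta,z)=\|F-F^\circ\|_\omega+\|\Phi-\sigma(F^\circ)\|_\omega.$$
The defect $D$ is continuous on the compact set $\Theta\times\mathcal Z$. Our estimator is
$$\hat\theta=\mathcal T(\theta',z'),\quad\text{where }(\theta',z')\text{ minimizes }\|z-z'\|+D(\theta',z'),\tag{6}$$
with ties broken measurably.

### 3.4. The Selector

**Algorithm 1.** The inputs are $\bar k$, $B$, $\beta$ and a tolerance $j_0\ge0$.

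1. For each set $T$ of at most $2\bar k$ groups, split the rows into $I_1,I_2$, using $X$ alone, so that $X_{I_\ell,T}^TX_{I_\ell,T}\succeq\frac14X_T^TX_T$ for $\ell=1,2$.
2. Apply (6) separately to the two parts, with $\mathcal V$ the column space of $X_{I_\ell,T}$. Let $\hat w^{T,\ell}$ be the coefficient vector of the resulting $\hat\theta$.
3. For disjoint $S,J$ of size at most $\bar k$, put $W(S,J)=\langle\hat w_J^{S\cup J,1},\hat w_J^{S\cup J,2}\rangle$.
4. Call $S$ *adequate* if $W(S,J)\le|J|\beta^2/2$ for every $J$ disjoint from $S$ with $j_0<|J|\le\bar k$.
5. Return a smallest adequate set $\hat S$ of size at most $\bar k$, or $\emptyset$ if there is none.

## 4. Theoretical Results

### 4.1. A General Setting

Fix $B>0$, $M\ge4$, $\eta\in(0,1)$ and an integer $A\ge2$. All constants depend only on these four numbers, and $C_0$ denotes a sufficiently large one.

**Assumption 1.** The design satisfies $\max_{i,l}|X_{il}|\le M$ and
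$$(1-\eta)\|w\|^2\le\|Xw\|^2/n\le(1+\eta)\|w\|^2\quad\text{whenever }|S(w)|\le A\bar k.$$

**Assumption 2.** The dimensions satisfy $\bar k\ge2$, $m\ge\max\{2\bar k,C_0\}$, $q\ge C_0\log m$ and $n\ge C_0k_*$.

The parameter class is
$$\mathcal W(\beta)=\Big\{w:\ |S(w)|\le\bar k,\ \ \|w_g\|\ge\beta\text{ for }g\in S(w),\ \ \|Xw\|_\infty\le B\Big\}.$$
On the region $\|Xw\|_\infty\le B$, the logistic loss has restricted curvature between $(1-\eta)\nu$ and $(1+\eta)/4$. For large $A$, Assumption 1 thus gives the curvature condition of Qian et al. (2019) on this region. It also bounds their quantities $U_1,U_2,U_3$.

Let $\mathcal H(\beta)$ be the smallest integer $j\ge0$ such that every design satisfying Assumption 1 admits a possibly randomized selector with
$$\sup_{w^*\in\mathcal W(\beta)}\Pr\big(|\hat S\triangle S(w^*)|>j\big)\le\tfrac13.$$
The threshold for exact recovery is $\beta_*=\inf\{\beta:\mathcal H(\beta)=0\}$.

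Our upper bounds rest on the following result. In it, $h$ may be a constant while $n$ and $\dim\mathcal V$ are arbitrary.

**Theorem 4.1.** *In the setting of Section 3.3, suppose $h\le c_0$. For every true $\theta^*\in\Theta$, every unit vector $v$ and every $t\ge1$,*
$$\Pr\Big(|v^T(\hat\theta-\theta^*)|>C\sqrt t+C\sqrt n\,e^{-c/h}\Big)\le e^{-t}.$$

### 4.2. Sparse Logistic Regression

**Theorem 4.2 (unidentifiable supports).** *There are $c_1,C_1>0$ with the following property. Suppose Assumption 2 holds, $k$ and $j$ are as in Section 3.2, and*
$$\frac1n\le\beta^2\le\min\Big\{\frac{c_1}k,\ \frac{e^{-C_1n/(kq)}}j\Big\}.$$
*Then some realization of the design in Section 3.2 satisfies Assumption 1 and admits priors $\Pi_1,\Pi_2$ such that:*

- *the law of $y$ is the same under both priors;*
- *$\Pi_\ell\{w\in\mathcal W(\beta),\ S(w)=S_0\cup J_\ell\}\ge1-1/m$ for $\ell=1,2$.*

*Hence every selector misclassifies at least $j$ groups with probability at least $1/2-1/m$ at some $w^*\in\mathcal W(\beta)$.*

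The selector may know the number of relevant groups and the list $S_0\cup J_1\cup J_2$. An expert who supplies this list therefore cannot help. The next bound is the familiar obstruction due to noise.

**Theorem 4.3.** *Suppose Assumptions 1 and 2 hold and $n\beta^2\le c\sqrt{q\log m}$. Then every selector has $\Pr(\hat S\ne S(w^*))\ge1/2$ at some $w^*\in\mathcal W(\beta)$.*

These are the only two obstructions. The matching upper bound holds for every group size and every $\bar k\ge1$.

**Theorem 4.4.** *There are $c_2>0$ and $C_2\ge1$ with the following property. Suppose Assumption 1 holds, $m\ge5$, $n\ge C_0k_*$ and $n\beta^2\ge C_2(\sqrt{q\log m}+\log m)$. Run Algorithm 1 with $j_0=\frac12C_2\beta^{-2}e^{-c_2n/k_*}$. For every $w^*\in\mathcal W(\beta)$, with probability at least $1-1/m$,*
$$|\hat S\triangle S(w^*)|\le C_2\,\beta^{-2}e^{-c_2n/k_*}.$$

Combining the three theorems gives the main result.

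**Theorem 4.5.** *Suppose Assumption 2 holds.*

- *If $2C_2\sqrt{q\log m}/n\le\beta^2\le c_1/\bar k$, then*
$$\frac14\Big\lfloor\min\Big\{\frac{\bar k}2,\frac{e^{-C_1n/k_*}}{\beta^2}\Big\}\Big\rfloor\le\mathcal H(\beta)\le\min\Big\{\bar k,\frac{C_2e^{-c_2n/k_*}}{\beta^2}\Big\}.$$
- *With $\psi(a)=\min\{e^{-an/k_*},\ (q/n)\log(n/q)\}$,*
$$c\Big\{\frac{\sqrt{q\log m}}n+\psi(C_1)\Big\}\le\beta_*^2\le C\Big\{\frac{\sqrt{q\log m}}n+\psi(c_2)\Big\}.$$

The restriction $\beta^2\lesssim1/\bar k$ is natural. A vector in $\mathcal W(\beta)$ can have $\bar k$ relevant groups only if $(1-\eta)\bar k\beta^2\le B^2$.

Consider the signal level of Qian et al. (2019), namely $n\beta^2=\gamma q$ with a large constant $\gamma$. For large fixed $n/k_*$ and $\bar k\to\infty$, the first claim says that a fraction $e^{-\Theta(n/k_*)}$ of the support is lost and the rest can be recovered. The second claim gives the last three rows of Table 1.

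### 4.3. Sparse Linear Model

For contrast, keep the same designs and parameter class, but let $y=Xw^*+\varepsilon$ with $\varepsilon\sim N(0,I_n)$. The threshold is then that of the sequence model of Butucea et al. (2023).

**Theorem 4.6.** *Under Assumption 2, the linear model has $\beta_*^2\asymp\sqrt{q\log m}/n$.*

## 5. Conclusion

For large groups, the minimax selection error in logistic regression has a floor that is absent from the linear model. The floor decays exponentially in the number of observations per relevant coefficient. It fixes how far both the sample size and the signal condition of Qian et al. (2019) can be relaxed.

The results have three limits. The constants in the two exponents do not match. The lower bounds assume $q\gtrsim\log m$, and the floor is a worst-case statement over designs. Finally, Algorithm 1 takes exponential time, and we do not claim that IGA or any efficient method attains the bound.

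---

# Supplement

Supplements A–C prove the theorems. The lemmas they use are in Supplement D.

## A. Proof of Theorem 4.1

Apply Lemma D.3 to $\sqrt h\,v$ with $p=1$. Since $KLh\le1/4$,
$$\big(\mathrm E|v^T(\mathcal T(\theta^*,z)-\theta^*)|^2\big)^{1/2}\le h^{-1/2}\sum_{k\le L}(Kkh)^{k/2}\le\sum_{k\ge1}\sqrt{Kk}\,2^{1-k}\le C.$$
By this bound, Lemma D.4 and Markov's inequality, the set
$$\mathcal A=\big\{z''\in\mathcal Z:\ |v^T(\mathcal T(\theta^*,z'')-\theta^*)|\le C,\ \ D(\theta^*,z'')\le C\sqrt n\,2^{-L}\big\}$$
has probability at least $1/2$ when $C$ is large.

Each $z_i$ has density at least $\nu$ on $[-\frac12,\frac32]$. Through the quantile transform, $z$ is therefore a $\nu^{-1}$-Lipschitz image of a standard Gaussian vector. By Gaussian isoperimetry, with probability at least $1-e^{-t}$ there is $z''\in\mathcal A$ with $\|z-z''\|\le\sqrt{2t}/\nu$.

The minimizing property in (6) gives
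$$\|z'-z''\|+D(\theta',z')\le2\|z-z''\|+D(\theta^*,z'').$$
Lemma D.5 now yields
$$\|\hat\theta-\mathcal T(\theta^*,z'')\|\le\frac8\nu\big(\|z-z''\|+D(\theta^*,z'')\big)\le C\sqrt t+C\sqrt n\,2^{-L}.$$
The theorem follows from $z''\in\mathcal A$ and $L\ge c_0/h-1$. ∎

## B. Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** Write $x=n/(kq)$, so that $r\le n/d\le2x$. Take $C_1>4$.

*Bounded entries.* We first show that $n\le dq$. Otherwise $x>q/2$, and $k\le m\le e^q$ gives
$$n=xkq\le2x^2e^{2x}\le e^{4x}.$$
This contradicts $1/n\le e^{-C_1x}$. By (1), the entries of $X_g$ for $g\in J_1\cup J_2$ are thus at most $2+2\sqrt{n/(dq)}\le4$ in absolute value. Also $\alpha\le1$, so the entries of $X_{S_0}$ are at most $2\sqrt2$.

*Restricted isometry.* Let $|S(w)|\le s=A\bar k$. For $g\in J_1\cup J_2$, put $t_g=\mathbf 1^Tw_g/\sqrt q$ and $w_g'=w_g-t_g\mathbf 1/\sqrt q$. For the remaining $g\notin S_0$, put $w'_g=w_g$. Then
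$$Xw=X_{S_0}w_{S_0}+\sqrt n\sum_gt_gu_g+Rw',\qquad \|w\|^2=\|w_{S_0}\|^2+\|t\|^2+\|w'\|^2.$$
The first two terms have norms $\sqrt n\|w_{S_0}\|$ and $\sqrt n\|t\|$. The cosine of their angle is at most $(4r-3)^{-1/2}$ in absolute value, because the second term is supported on special rows. Both lie in a fixed subspace $E$ of dimension at most $2d$.

For a fixed set $T$ of at most $s$ groups outside $S_0$, the following hold with probability at least $1-4e^{-cu^2}$:

- all singular values of $R_T$ lie within $C\sqrt{sq}+u$ of $\sqrt n$ (Vershynin, 2010, Theorem 5.39);
- $\|P_ER_T\|\le C\sqrt{sq+2d}+u$, by Hoeffding's inequality on $1/4$-nets of the two unit spheres.

There are at most $(m+1)^s\le e^{2sq}$ such sets. Taking $u=C\sqrt{sq}$, we can fix a realization for which both bounds hold for all $T$. Then
$$\big|\,\|Xw\|^2/n-\|w\|^2\big|\le C\sqrt{k_*/n}\,\|w\|^2,$$
and Assumption 1 follows for large $C_0$.

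*The priors.* Under $\Pi_\ell$, set $w_g=\beta\mathbf 1/\sqrt q$ for $g\in J_\ell$, and $w_g=0$ outside $S_0\cup J_\ell$. The groups in $J_\ell$ contribute $\beta\sqrt n\sum_{g\in J_\ell}u_g$ to $Xw$. Let $b_l$ be the value of this vector on the special row of block $l$. By (1),
$$|b_l|\le2\beta\sqrt{jn/d}\le2\sqrt{2x}\,e^{-C_1x/2}.$$
For large $C_1$, this is at most $B/2$ and lies in the range of Lemma D.1. Draw independent $a_l\sim\pi_{b_l}$ from that lemma, and set $w_{S_0}=\Psi^Ta/(\alpha d)$.

Block $l$ now has log-odds $(a_l+b_l,2a_l,\dots,2a_l)$, and rows outside the blocks have log-odds zero. Hence $\|Xw\|_\infty\le B$. The blocks are independent, so by Lemma D.1 the law of $y$ does not depend on $\ell$.

*Signal strength on $S_0$.* Let $\Psi_g$ denote the columns of $\Psi$ belonging to $g\in S_0$. The variances of the $a_l$ are bounded below, so $\mathrm E\|\Psi_g^Ta\|^2\ge cqd$. The map $a\mapsto\|\Psi_g^Ta\|$ is convex and $\sqrt d$-Lipschitz.

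A convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $u$ with probability at most $4e^{-u^2/16}$ (Talagrand, 1996). The median of $\|\Psi_g^Ta\|$ is therefore at least $\sqrt{cqd}-C\sqrt d$. Since $q$ is large, $\|\Psi_g^Ta\|\ge c'\sqrt{qd}$ except with probability $4e^{-c''q}$. On this event,
$$\|w_g\|^2\ge c'^2q/d\ge c'^2/k.$$
Take $c_1=c'^2$, and note that $4ke^{-c''q}\le1/m$ for large $C_0$. This proves the second claim.

Finally, the two supports differ in $2j$ groups, so every $\hat S$ is at distance at least $j$ from one of them. The law of $\hat S$ is the same under both priors. The last assertion follows. ∎

**Proof of Theorem 4.3.** The class $\mathcal W(\beta)$ grows as $\beta$ decreases. We may thus take $n\beta^2=\epsilon\sqrt{q\log m}$, with $\epsilon$ a small constant. For each $g$, draw $w\sim N(0,\tau^2I_q)$ with $\tau^2=4\beta^2/q$, place it in group $g$, and set all other groups to zero. Let
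$$\mathcal E_g=\{\|w\|\ge\beta,\ \|X_gw\|_\infty\le B\}.$$

Each coordinate of $X_gw$ has variance at most $4M^2\beta^2$. By its fourth moment, it exceeds $B$ in absolute value with probability at most $C\beta^4$. For a centered Gaussian vector, $\Pr(\max_i|Z_i|\le B)\ge\prod_i\Pr(|Z_i|\le B)$ (Šidák, 1967). Since $n\beta^4\le\epsilon^2\log m$,
$$\Pr(\mathcal E_g)\ge(1-C\beta^4)^n-\Pr(\chi^2_q<q/4)\ge m^{-2C\epsilon^2}-e^{-0.3q}\ge m^{-0.1}.$$

Let $P_g$ be the law of $y$ under this prior conditioned on $\mathcal E_g$, and let $P_0$ be its law at zero. Put $\varphi(t)=\tanh(t/2)$. For independent unconditioned draws $w,w'$,
$$\int\frac{dP_g^2}{dP_0}\le m^{0.2}\,\mathrm E\prod_i\big(1+\varphi(x_{i,g}^Tw)\varphi(x_{i,g}^Tw')\big)\le m^{0.2}\,\mathrm E\,e^{\langle\varphi(X_gw),\varphi(X_gw')\rangle}.$$
Given $w'$, the exponent is an odd function of $w$ with Lipschitz constant at most $2n\|w'\|$. Gaussian concentration bounds the last expectation by
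$$\mathrm E\,e^{2\tau^2n^2\|w'\|^2}=(1-4\tau^4n^2)^{-q/2}\le m^{64\epsilon^2}\le m^{0.05}.$$
Thus $\mathrm{KL}(P_g\|P_0)\le\frac14\log m$ for every $g$. By Fano's inequality, the average probability of misidentifying $g$ is at least $3/4-\log2/\log m\ge1/2$. ∎

## C. Proofs of Theorems 4.4–4.6

**Proof of Theorem 4.4.** For $|T|\le2\bar k$, Assumption 1 bounds the leverages of $X_T$ by $h_0=2M^2k_*/((1-\eta)n)$. We use Corollary 1.5 of Marcus et al. (2015): if $\sum_ia_ia_i^T=I$ and $\|a_i\|^2\le h_0$, the indices can be split into two parts, each with $\|\sum a_ia_i^T\|\le(2^{-1/2}+h_0^{1/2})^2$.

For large $C_0$, this bound is at most $3/4$. Taking $a_i=(X_T^TX_T)^{-1/2}x_{i,T}$ gives the split in Step 1. Each part has leverages at most $h=4h_0\le c_0$ and smallest singular value at least $\sqrt{(1-\eta)n}/2$.

Write $S^*=S(w^*)$, and suppose $T\supset S^*$. Theorem 4.1 shows that, for each fixed $v$ and $t\ge1$,
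$$\Pr\big(|v^T(\hat w^{T,\ell}-w_T^*)|>a(t)\|v\|\big)\le e^{-t},\qquad a(t)=C(\sqrt{t/n}+b),\quad b=e^{-c_2n/k_*}.\tag{7}$$
The two estimators are independent.

Let $T=S\cup J$, $j=|J|\ge1$, $t=5j\log m$ and $e^\ell=\hat w_J^{T,\ell}-w_J^*$. Each of the following four inequalities fails with probability at most $e^{-t}$:

- $|\langle w_J^*,e^\ell\rangle|\le a(t)\|w_J^*\|$ for $\ell=1,2$, by (7);
- $|\langle e^1,e^2\rangle|\le a(t)\|e^2\|$, by (7) conditionally on $e^2$;
- $\|e^2\|\le2a(t+2jq)$, by (7) on a $1/2$-net of size $5^{jq}$.

When all four hold,
$$\big|W(S,J)-\|w_J^*\|^2\big|\le\tfrac14\|w_J^*\|^2+6a(t)a(t+2jq).$$
Since $jq\le n$ and $b\le1$,
$$6a(t)a(t+2jq)\le C\Big(j\,\frac{\sqrt{q\log m}+\log m}n+b\Big).$$
For $j>j_0$ and large $C_2$, this is less than $j\beta^2/4$.

We apply these bounds to two families of pairs with $|J|=j>j_0$:

- $S=S^*$, with $J$ disjoint from $S^*$;
- $|S|\le|S^*|$, with $J=S^*\setminus S$.

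In the second family, $|S\setminus S^*|\le j$. The two families therefore contain at most $m^j+m^j(m+1)^j\le m^{3j}$ pairs for each $j$. The total failure probability is at most $4\sum_{j\ge1}m^{-2j}\le1/m$.

Outside the failure event, $W(S,J)<j\beta^2/4$ in the first family and $W(S,J)>j\beta^2/2$ in the second. Hence $S^*$ is adequate, which gives $|\hat S|\le|S^*|$. Adequacy of $\hat S$ then forces $|S^*\setminus\hat S|\le j_0$. It follows that $|\hat S\triangle S^*|\le2j_0$. ∎

**Proof of Theorem 4.5.** The upper bound on $\mathcal H$ follows from Theorem 4.4 and from the selector $\hat S=\emptyset$. For the lower bound, suppose the floor in the statement is at least 1. Apply Theorem 4.2 with $k=\bar k$ and with $j$ the largest power of 4 not exceeding that floor.

For the second claim, put $N=n/q$. Theorem 4.3 gives $\beta_*^2\ge c\sqrt{q\log m}/n\ge c/n$. Together with Theorem 4.2 for $j=1$, it gives
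$$\beta_*^2\ge c\min\{1/k,\ e^{-C_1N/k}\}\qquad(2\le k\le\bar k).$$
Choose $k=\min\{\bar k,\lceil2C_1N/\log N\rceil\}$. Then $1/k\ge c(\log N)/N$, and
$$e^{-C_1N/k}\ge\min\{e^{-C_1N/\bar k},N^{-1/2}\}\ge\psi(C_1).$$
This proves the lower bound.

For the upper bound, assume $n\beta^2\ge2C_2\sqrt{q\log m}$. If $\beta^2>C_2e^{-c_2N/\bar k}$, Theorem 4.4 gives $\mathcal H(\beta)=0$.

Suppose instead that $\beta^2\ge C(\log N)/N$ with $C$ large. Every $w\in\mathcal W(\beta)$ then satisfies
$$|S(w)|\le\frac{B^2}{(1-\eta)\beta^2}\le\frac{c_2N}{\log N}.$$
Put $k=\min\{\bar k,\lfloor c_2N/\log N\rfloor\}$. If $k=0$, there is nothing to prove. Otherwise apply Theorem 4.4 with $k$ in place of $\bar k$. Its error bound is at most $C_2/(N\beta^2)<1$, so again $\mathcal H(\beta)=0$. ∎

**Proof of Theorem 4.6.** In Step 2 of Algorithm 1, use least squares. Then (7) holds with $b=0$, and the proof of Theorem 4.4 applies with $j_0=0$. For the lower bound, repeat the proof of Theorem 4.3 with $\varphi(t)=t$, using the Gaussian identity $\int dP_wdP_{w'}/dP_0=e^{\langle Xw,Xw'\rangle}$. ∎

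## D. Lemmas and Proofs

**Lemma D.1.** *There is $C=C(B)$ such that, for every $r\ge1$, there are probability laws $\pi_b$ on $[-B/4,B/4]$, indexed by $|b|\le e^{-Cr}$, with the following properties. Their variances are at least $1/C$. If $a\sim\pi_b$ and $y_1,\dots,y_r$ are conditionally independent with log-odds $(a+b,2a,\dots,2a)$, then the law of $(y_1,\dots,y_r)$ does not depend on $b$.*

**Proof.** Put $u=e^a\in I=[e^{-B/4},e^{B/4}]$. An outcome has conditional probability $e^{by_1}u^t/Z_b(u)$, where
$$t=y_1+2(y_2+\dots+y_r)<2r,\qquad Z_b(u)=(1+e^bu)(1+u^2)^{r-1}.$$
Let $f_0=1/|I|$ and $\mu_t=\int_Iu^tf_0/Z_0\,du\in(0,1]$. Let $\chi$ be the polynomial of degree less than $2r$ such that, for $0\le t<2r$,
$$\int_Iu^t\chi(u)\,du=\begin{cases}(e^{-b}-1)\mu_t,&t\text{ odd},\\0,&t\text{ even}.\end{cases}$$
Set $f_b=Z_b(f_0/Z_0+\chi)$. Since $y_1$ is the parity of $t$, every outcome satisfies
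$$\int_Ie^{by_1}u^tf_b/Z_b\,du=\mu_t.$$
Summing over outcomes gives $\int_If_b=1$.

It remains to bound $f_b$ from below. Let $p_l$ be the orthonormal Legendre polynomials on $I$. By their three-term recurrence, both $\sup_I|p_l|$ and the sum of the absolute coefficients of $p_l$ are at most $C^{l+1}$. The expansion $\chi=\sum_{l<2r}(\int_Ip_l\chi)p_l$ thus gives $\sup_I|\chi|\le|b|C^r$ for $|b|\le1$.

Also $e^{-|b|}Z_0\le Z_b\le C^r$ on $I$. Hence $f_b\ge f_0/2$ when $|b|\le e^{-Cr}$ with $C$ large enough. Let $\pi_b$ be the law of $\log u$ under $f_b$. Then $\pi_b\ge\pi_0/2$, so its variance is at least half that of $\pi_0$. ∎

**Lemma D.2.** *Let $\gamma_0,\gamma_1,\dots,\gamma_n$ be real vectors with $\|\gamma_i\|^2\le h$ and $\sum_{i\ge1}\gamma_i\gamma_i^T\preceq I$. Let $\Gamma=(V,E)$ be a connected multigraph without bridges, with loops allowed and with a root $o$. Let $|f_u(i)|\le1$. Summing over all labelings $\iota$ with $\iota(o)=0$ and $\iota(u)\in\{1,\dots,n\}$ for $u\ne o$,*
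$$\Big|\sum_\iota\prod_{u\ne o}f_u(\iota(u))\prod_{uu'\in E}\langle\gamma_{\iota(u)},\gamma_{\iota(u')}\rangle\Big|\le h^{|E|-|V|+1}.$$

**Proof.** We use induction on $|E|$. The cases of no edge and of a single loop are immediate.

Suppose $\Gamma$ is a union of edge-disjoint subgraphs $\Gamma_1\ni o$ and $\Gamma_2$, each with an edge, that share exactly one vertex $u$. Both are connected and bridgeless. Apply the induction hypothesis to $\Gamma_2$ rooted at $u$, for each label of $u$. Absorb the normalized result into $f_u$, or factor it out if $u=o$. Then apply the hypothesis to $\Gamma_1$. The exponents add.

Otherwise $\Gamma$ has no loop and no cut vertex. Choose a neighbor $t$ of $o$. The vertices can be ordered from $o$ to $t$ so that every other vertex has both an earlier and a later neighbor (Lempel et al., 1967). Direct all edges forward, except for one edge directed from $t$ to $o$.

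Since $\deg t\ge2$, each $u\ne o$ has $a\ge1$ incoming and $b\ge1$ outgoing edges. Associate with $u$ the operator
$$\sum_if_u(i)\,\gamma_i^{\otimes b}(\gamma_i^{\otimes a})^T.$$
We have $\sum_i(\gamma_i\gamma_i^T)^{\otimes a}\preceq h^{a-1}I$, and likewise for $b$. By Cauchy–Schwarz, the operator has norm at most $h^{\deg(u)/2-1}$.

The sum in the lemma is obtained by starting from $\gamma_0^{\otimes(\deg o-1)}$, applying these operators in order to their incoming tensor factors, and pairing the remaining factor with $\gamma_0$. Its modulus is at most
$$h^{\deg(o)/2}\prod_{u\ne o}h^{\deg(u)/2-1}=h^{|E|-|V|+1}.\qquad∎$$

The remaining lemmas concern Section 3.3. Set
$$K=2(768/\nu^2)^2,\qquad \rho=\delta/4,\qquad c_0=\rho^2/(16K).$$
On the strip $|\operatorname{Im}t|\le\pi/2$ we have $|\sigma(t)|\le1$. Cauchy's estimates give $\|\sigma_l\|_\infty\le1$. They also give $|\sigma'|\le1$ and $|\sigma''|\le2$ on $|\operatorname{Im}t|\le1/2$.

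In Lemmas D.3 and D.4, $z$ is generated from $\theta$, and expectations are taken over both $z$ and $\omega$.

**Lemma D.3.** *Let $v\in\mathbb R^n$ satisfy $\|Pv\|^2\le h$, and let $p,k\ge1$ be integers with $2pkh\le1$. Then*
$$(\mathrm E|v^TU_k|^{2p})^{1/(2p)}\le(Kpkh)^{k/2}.$$

**Proof.** The pairs $(\zeta_i,\xi_i)$ are independent, with centered components bounded by 3. Moreover,
$$\mathrm E[\zeta_i^a\xi_i^b]=0\qquad(a\ge1,\ b\ge0).\tag{8}$$
For $a=1$, this holds because $z_i-\sigma(\theta_i)$ is centered and independent of $\omega_i$. For $a\ge2$, it follows from (2), since $\omega_i^a\xi_i^b$ is a polynomial divisible by $\omega_i^2$.

*Trees.* Iterating (4) expresses $U_k$ as a sum over plane rooted trees. Each vertex has an edge above it carrying $\Lambda$, and is of one of three kinds:

- a marked leaf, carrying $\zeta$;
- a marked vertex with $l\ge1$ children, carrying $-\xi\circ\sigma_l$;
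- an unmarked vertex with $l\ge2$ children, carrying $-\sigma_l$.

There are exactly $k$ marked vertices, hence at most $2k-1$ vertices. The number of such trees is at most $64^k$. Fix one, and denote its contribution by $U_\tau$.

*Cumulants.* To expand $\mathrm E|v^TU_\tau|^{2p}$, take $2p$ copies of the tree, conjugate $p$ of them, and attach their top edges to a common root $o$. This gives a tree with $N_0=2pk$ marked vertices and at most $2N_0$ edges. Sum over coordinate labels of the vertices other than $o$.

By the moment-cumulant formula, the expectation is a sum over partitions $\pi$ of the marked vertices. By independence, a cumulant vanishes unless all labels in its block agree. The term for $\pi$ is therefore a sum over labelings of the graph $\Gamma_\pi$ obtained by merging each block into one vertex.

Partitions with a singleton contribute zero. A block of size $\ell$ carries a weight of modulus at most $6^\ell\ell!$, because a set of size $\ell$ has at most $2^\ell\ell!$ ordered partitions.

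*Bridges.* Suppose $\Gamma_\pi$ has a bridge. No vertex of the subtree below this edge can be merged with a vertex outside that subtree. The subtree contains a leaf, so the block of this leaf lies within a single copy of $\tau$.

The cumulant of this block involves $\zeta_i$ at least once. Its variables are either all conjugated or all unconjugated. Every term in its expansion into moments then contains a factor of the form (8), or its conjugate. So only bridgeless graphs contribute.

*Summation.* Put $\gamma_i=(\nu\Lambda)^{1/2}e_i$ and $\gamma_0=(\nu\Lambda)^{1/2}v$. Since $0\preceq\nu\Lambda\preceq P$, these vectors satisfy the hypotheses of Lemma D.2. Each edge carries $\nu^{-1}$ times one of their inner products.

If $\pi$ has $b$ blocks, then $|E|-|V|+1=N_0-b$ for $\Gamma_\pi$. Over all such partitions, the products of the factorials of the block sizes sum to the Lah number $\binom{N_0-1}{b-1}N_0!/b!$. Since $b\le N_0/2$ and $N_0h\le1$,
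$$\mathrm E|v^TU_\tau|^{2p}\le\Big(\frac6{\nu^2}\Big)^{N_0}\sum_{b\le N_0/2}\binom{N_0-1}{b-1}(N_0h)^{N_0-b}\le\Big(\frac{12}{\nu^2}\Big)^{N_0}(N_0h)^{N_0/2}.$$
Minkowski's inequality over the at most $64^k$ trees completes the proof. ∎

**Lemma D.4.** *For every $\theta\in\Theta$, we have $\mathrm E\,D(\theta,z)^2\le Cn4^{-L}$.*

**Proof.** Put $Y_i=\max_{k\le L}|U_{k,i}|^{1/k}$. Apply Lemma D.3 with $v=e_i$ and $p=\lceil L/k\rceil$, so that $pk\le2L$. This gives
$$\mathrm E(Y_i/\rho)^{2L}\le L(2KLh/\rho^2)^L\le L8^{-L}\le4^{-L}.$$

Suppose $Y_i\le\rho$. The polynomial $u(s)=\sum_{k\le L}s^kU_{k,i}$ satisfies $|u(s)|\le4\rho=\delta$ on $|s|\le2$. In particular, $F_i^\circ=F_i$. On this disc, $\sigma(\theta_i+u(s))$ is holomorphic and bounded by 1, so its $k$th Taylor coefficient has modulus at most $2^{-k}$. For $1\le k\le L$, that coefficient is $\Sigma_{k,i}$. Hence
$$|\Phi_i-\sigma(F_i^\circ)|\le3\cdot2^{-L}.$$

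Suppose $Y_i>\rho$. There are $2^{k-1}$ compositions of $k$, so for $k\le L$,
$$\max\{|U_{k,i}|,|\Sigma_{k,i}|\}\le(2Y_i)^k\le2^{-k}(Y_i/\rho)^L.$$
Both $|F_i-F_i^\circ|$ and $|\Phi_i-\sigma(F_i^\circ)|$ are then at most $C(Y_i/\rho)^L$.

Squaring, taking expectations and summing over $i$ proves the lemma. ∎

**Lemma D.5.** *For all $(\theta,z)$ and $(\theta',z')$ in $\Theta\times\mathcal Z$,*
$$\|\mathcal T(\theta,z)-\mathcal T(\theta',z')\|\le\frac4\nu\big(\|z-z'\|+D(\theta,z)+D(\theta',z')\big).$$

**Proof.** Use the same weights for both pairs, and mark objects belonging to the second pair with primes. Put $u=F-F'$. This is a $\mathcal V_{\mathbb C}$-valued polynomial of degree at most $L$ in $\omega$.

Let $d_i$ be the average of $\sigma'$ on the segment from $\theta_i'$ to $\theta_i$. Let $\tilde d_i$ be its average on the segment from $F_i'^\circ$ to $F_i^\circ$. Then $d_i\in[\nu,1/4]$ does not depend on $\omega$, while $|\tilde d_i-d_i|\le2\delta$ and $|\tilde d_i|\le1$. Consequently,
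$$\Phi-\Phi'=\tilde d\circ u+e,\qquad \|e\|_\omega\le D+D'.$$

Subtract the two instances of (5), and pair the result with $\bar u\in\mathcal V_{\mathbb C}$. This gives
$$\sum_i\bar u_i\omega_i(z_i-z_i'-\tilde d_iu_i-e_i)=0.$$
Now write $\omega_i\tilde d_i=d_i+\xi_id_i+\omega_i(\tilde d_i-d_i)$ and take expectations:
$$\nu\|u\|_\omega^2\le\Big|\mathrm E_\omega\sum_i\xi_id_i|u_i|^2\Big|+4\delta\|u\|_\omega^2+2\|u\|_\omega(\|z-z'\|+D+D').\tag{9}$$

Let $\mathrm E_i$ denote averaging over $\omega_i$ alone. Since $u-\mathrm E_iu\in\mathcal V_{\mathbb C}$, its $i$th coordinate has squared modulus at most $h\|u-\mathrm E_iu\|^2$. Every term in the Hoeffding decomposition of $u$ involves at most $L$ weights. Therefore
$$\sum_i\mathrm E_\omega|u_i-\mathrm E_iu_i|^2\le h\sum_i\|u-\mathrm E_iu\|_\omega^2\le hL\|u\|_\omega^2.$$
Also $\mathrm E_\omega[\xi_i|\mathrm E_iu_i|^2]=0$ and $|\xi_id_i|\le3/4$. By Cauchy–Schwarz, the first term on the right of (9) is at most
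$$\frac34\sum_i\mathrm E_\omega\big[|u_i-\mathrm E_iu_i|\,(|u_i|+|\mathrm E_iu_i|)\big]\le\frac32\sqrt{hL}\,\|u\|_\omega^2\le\frac\nu4\|u\|_\omega^2.$$
Since $4\delta=\nu/4$, inequality (9) gives $\|u\|_\omega\le(4/\nu)(\|z-z'\|+D+D')$. The lemma follows from $\|\operatorname{Re}\mathrm E_\omega u\|\le\|u\|_\omega$. ∎
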